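\documentclass[9pt,shortpaper,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\def\R{\mathbb{R}}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\newenvironment{proof}{{\bf Proof.}}{\hfill$\Box$}
\allowdisplaybreaks

\begin{document}

\title{Limits of Output Feedback for 1-D Reaction-Diffusion PDEs with an Unknown Nonlinearity in a Wide Sector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how wide a sector of unknown time-varying nonlinearities can be tolerated when a 1-D reaction-diffusion PDE is stabilized from an exact left Dirichlet measurement. The scalar input acts at the right boundary, or through a shape function that vanishes near the sensor. The upper edge of the sector is fixed and its width $K$ tends to infinity. Let $\mu_s$ and $\mu_a$ be the decay rates of the upper-edge plant with the state clamped at the sensor and at the actuator, respectively. A proportional feedback guarantees the rate $\min(\mu_s,\mu_a)$ for every $K$. For boundary control, and for distributed control with $\mu_s\le\mu_a$, no causal output feedback does better in the limit. If $\mu_s<\mu_a$, the optimal rate exceeds this limit by a quantity of exact order $K^{-1/8}$, against $K^{-1/2}$, up to a logarithm, for finite-dimensional linear time-invariant controllers. In that case, for $\mu_s=-\epsilon\to0^-$, the largest stabilizable sector has width of order $\epsilon^{-8}$, while these linear controllers reach only $\epsilon^{-2}$, up to a squared logarithm.
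\end{abstract}

\section{Introduction}

Global stabilization of semilinear reaction-diffusion PDEs by a scalar input is usually obtained under a smallness condition on the nonlinearity. Lhachemi and Prieur~\cite{LP} considered an unknown nonlinearity $f(t,x,z)$ in a sector of half-width $k_f$, a left Dirichlet measurement, and a distributed or boundary input. They proved that a linear observer-based controller of large order is stabilizing when $k_f$ is small. Small Lipschitz constants are also required in~\cite{KF}. Selivanov and Fridman~\cite{SF} gave Riccati conditions whose admissible class of nonlinearities does not shrink as the order grows. Arbitrary Lipschitz constants are treated in~\cite{LZHP}, for a known nonlinearity and with a number of sensors that grows with the constant. For state feedback, a limitation of the small-gain method is identified in~\cite{KK1}, superlinear damping is handled in~\cite{KK2}, and sufficient conditions for linear and nonlinear designs are compared in~\cite{Kar}. These works leave open how much of the restriction on the sector is due to the method and how much to feedback itself, in the sense of Xie and Guo~\cite{XG}.

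We answer this question for wide sectors in the two settings of~\cite{LP}, assuming that the distributed actuator vanishes near the sensor. Fix the upper edge of the sector and let $K=2k_f$ be its width. Let $\delta^*(K)$ be the best $L^2$ decay rate that a causal output feedback can guarantee over the sector, and $\delta_{\rm lin}(K)$ the best rate for finite-dimensional linear time-invariant (LTI) controllers. Both are governed by two constrained eigenvalues, $\mu_s$ for the sensor and $\mu_a$ for the actuator. For boundary control, and for distributed control with $\mu_s\le\mu_a$, we show that both rates converge to $\mu=\min(\mu_s,\mu_a)$, a rate that an explicit static gain guarantees for all $K$. Our main result is that, if $\mu_s<\mu_a$ and $K$ is large, then
\begin{subequations}\label{eq:main}
\begin{align}
cK^{-1/8}&\le\delta^*(K)-\mu\le CK^{-1/8},\label{eq:main1}\\
cK^{-1/2}&\le\delta_{\rm lin}(K)-\mu\le CK^{-1/2}\log K.\label{eq:main2}
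\end{align}
\end{subequations}
Hence, just beyond the threshold $\mu=0$, nonlinear feedback tolerates roughly the fourth power of the width available to LTI controllers of any order. The distributed example of~\cite{LP} satisfies $\mu_s<\mu_a$.

The exponent $1/8$ has the following origin. The nonlinearity can isolate the sensor behind an absorbing layer of thickness $h$. This attenuates the signal by $e^{-ch\sqrt K}$ and adds about $h$ to the decay rate. The sign of the state still crosses the layer, unless it is masked by heat trapped next to the sensor. That heat decays like $e^{-ct/h^2}$, so the mask lasts for a time of order $h^3\sqrt K$. This time matches $1/h$ when $h=K^{-1/8}$.

Several ideas are borrowed. The static gain is a rank-one instance of the projection lemma~\cite{GA,IS}, and the principal eigenvalue outside the control region is a classical quantity in collocated stabilization~\cite{BW}. The scale variable of our nonlinear controller is a form of zooming~\cite{BL}. The selection of a record time in Section~\ref{sec:limits} follows the doubling argument of~\cite{PQS}. That nonlinear feedback can be more robust than linear feedback is known in finite dimension~\cite{Pet,SHW}. To our knowledge, the optimality of $\mu$ and the estimates~\eqref{eq:main} are new.

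Section~\ref{sec:notation} collects notation and parabolic estimates. Sections~\ref{sec:static} and~\ref{sec:nonlinear} present the proportional and the nonlinear controllers. Section~\ref{sec:limits} proves the converse bounds. An example and concluding remarks follow in Sections~\ref{sec:num} and~\ref{sec:concl}.

\section{Notation and properties of parabolic equations}\label{sec:notation}

\subsection{Notation}

We write $\langle\cdot,\cdot\rangle$ and $\Vert\cdot\Vert$ for the inner product and norm of $L^2(0,1)$, $w_\pm=\max(\pm w,0)$, and $1_E$ for an indicator function. The set of measurable functions $\alpha:\R_+\times(0,1)\to[0,K]$ is denoted by $\mathcal S_K$. The constants $c,C>0$ may change from line to line. They depend on the fixed data of the plant and, in Section~\ref{sec:limits}, on the initial condition. They never depend on $K$, on $\alpha$, or on the controller. ``$K$ large'' means larger than such a constant.

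\subsection{Properties of parabolic equations}

Let $q\in\mathcal C^0([0,1])$, $\beta_0\in\R$, $K\ge1$, and $\alpha\in\mathcal S_K$. Consider
\begin{equation}\label{eq:hom}
w_t=w_{xx}+(q-\alpha)w
\end{equation}
on an interval $(0,a)$, with $w_x(t,0)=\beta_0w(t,0)$. We use the following classical facts; see~\cite{Lie} for the first two and~\cite{Dav} for the heat kernel bound. The first two also hold with $w(t,0)=0$.

(P1) The comparison principle holds. For $t>0$ and $x<a$, the derivatives $w_t,w_{xx}$ are locally in every $L^p$, $p<\infty$. The restriction of $|w|$ to a union of connected components of $\{w\ne0\}$, extended by zero, is a weak subsolution of~\eqref{eq:hom}, hence also of~\eqref{eq:hom} with $\alpha=0$. In particular,
$$|w(t,x)|\le C(a-x)^{-1/2}\sup_{s\le t}\Vert w(s)\Vert_{L^2(0,a)},\qquad t\ge1 .$$
This holds for all $t\ge0$ if $C\Vert w(0)\Vert_\infty$ is added on the right.

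(P2) Let $\rho_0\le K^{-1/2}$. Assume that $w$ solves~\eqref{eq:hom}, with $|w|\le m$, on the part of the cylinder $|t-t_0|\le\rho_0^2$, $|x-x_0|\le\rho_0$ where $t,x\ge0$. If $\rho_0\Vert w_x(0)\Vert_\infty\le m$, then $|w-w(t_0,x_0)|\le Cm(\rho/\rho_0)^{1/2}$ on the concentric cylinder of radius $\rho\le\rho_0/2$. A solution bounded by $m$ on the full cylinder satisfies $|w_x(t_0,x_0)|\le Cm/\rho_0$.

(P3) Consider $\partial_{xx}+q$ on a subinterval of $(0,1)$ whose length is bounded below, with a Dirichlet condition at one end and a Dirichlet or a fixed Robin condition at the other. Its largest eigenvalue $\sigma$ is a Lipschitz function of the position of a Dirichlet end. The positive unit eigenfunction $\varphi$ satisfies $|\varphi|+|\varphi'|\le C$, and is at least $c$ times the distance to the Dirichlet ends. The heat kernel satisfies
\begin{equation}\label{eq:kernel}
G(t,x,x')\ge c\,e^{\sigma t}\varphi(x)\varphi(x'),\qquad t\ge1 .
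\end{equation}

We also need two barriers.

\begin{lemma}\label{lem:barrier}
(i) Let $w$ be a subsolution of~\eqref{eq:hom} on $[t_0,t_0+\tau]\times[a_1,a_2]$, $\tau\le1$, with $w(t_0)\le0$ and $w\le m$ at $x=a_1,a_2$, where $m>0$. Then $w(t,x)\le Cm\,e^{-d^2/(4\tau)}$ with $d=\min(x-a_1,a_2-x)$.

(ii) Let $w$ solve~\eqref{eq:hom} on $(0,a)$ with $w(t_0)=0$ and $|w(t,a)|\le m$. If $\alpha=K$ on $(a-h,a)$, then $|w(t,x)|\le Cm\,e^{C(t-t_0)-h\sqrt K/2}$ for $0\le x\le a-h$.
\end{lemma}

\begin{proof}
For (i), compare with the supersolution $m\,e^{(\nu^2+\Vert q\Vert_\infty)(t-t_0)}(e^{\nu(a_1-x)}+e^{\nu(x-a_2)})$, then take $\nu=d/(2\tau)$. For (ii), let $\nu=\sqrt K/2$ and $\Phi(x)=e^{\beta_0x}\cosh(\nu(x-a+h)_+)$. Then $\Phi'(0)=\beta_0\Phi(0)$ and $\Phi''\le(2\beta_0^2+\alpha)\Phi$. Hence $e^{C(t-t_0)}\Phi$ is a supersolution, and $\Phi(a)\ge ce^{\nu h}$.
\end{proof}

\section{Proportional output feedback}\label{sec:static}

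\subsection{Problem setting and normal form}

Consider, for $t>0$ and $x\in(0,1)$, the plant
\begin{subequations}\label{eq:plant}
\begin{align}
&z_t=z_{xx}-\tilde q_0(x)z+f(t,x,z)+b(x)u(t),\label{eq:plant1}\\
&z_x(t,0)=\beta_0z(t,0),\quad y(t)=z(t,0),\quad z(0)=z_0,
\end{align}
\end{subequations}
in one of the following configurations, with $\beta_0,\beta_1\in\R$.
\begin{itemize}
\item[(B)] Bounded control operator: $b\in L^2(0,1)$ is nonzero and vanishes on $(0,x_*)$ for some $x_*\in(0,1)$. At $x=1$, either $z=0$ or $z_x+\beta_1z=0$.
\item[(R)] Robin control: $b=0$ and $z_x(t,1)+\beta_1z(t,1)=u(t)$.
\item[(D)] Dirichlet control: $b=0$ and $z(t,1)=u(t)$.
\end{itemize}
We set $x_*=1$ in (R) and (D). The unknown function $f$ is measurable, globally Lipschitz in $z$, and satisfies $|f(t,x,z)-\tilde q_f(x)z|\le k_f|z|$, where $\tilde q_0,\tilde q_f\in\mathcal C^0([0,1])$.

\begin{remark}
A diffusion term $(pz_x)_x$ with $0<p\in\mathcal C^2([0,1])$, as in~\cite{LP}, reduces to~\eqref{eq:plant} by the Liouville transformation $x\mapsto\int_0^xp^{-1/2}$, $z\mapsto p^{1/4}z$ and a rescaling. This multiplies $k_f$ and the decay rates by a fixed constant.
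\end{remark}

Set $q=\tilde q_f+k_f-\tilde q_0$ and $K=2k_f$. Along any trajectory, \eqref{eq:plant1} reads
\begin{equation}\label{eq:normal}
z_t=z_{xx}+(q-\alpha)z+bu\qquad\text{for some }\alpha\in\mathcal S_K .
\end{equation}
Conversely, every $\alpha\in\mathcal S_K$ arises from the admissible function $f=(\tilde q_f+k_f-\alpha)z$. We therefore work with~\eqref{eq:normal}, keep the upper edge $q$ fixed, and let $K$ vary. Inputs belong to $L^2_{\rm loc}$. Trajectories are weak solutions, by transposition in (D), that are continuous with values in $L^2(0,1)$.

A \emph{controller} is any causal map $y\mapsto u$ for which the closed loop has a unique trajectory on every interval $[0,T]$, for all $z_0\in L^2(0,1)$ and $\alpha\in\mathcal S_K$. It \emph{achieves the rate} $\delta\in\R$ if there is $M$ such that
$$\Vert z(t)\Vert\le Me^{-\delta t}\Vert z_0\Vert\qquad\text{for all }t\ge0,\ z_0,\ \alpha\in\mathcal S_K .$$
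Let $\delta^*(K)$ be the supremum of these rates. Let $\delta_{\rm lin}(K)\le\delta^*(K)$ be the corresponding supremum for the LTI controllers
\begin{equation}\label{eq:lti}
\dot X=A_cX+B_cy,\qquad u=C_cX+D_cy
\end{equation}
of any finite order, the estimate being required for the pair $(z,X)$ and all its initial values. The controllers of~\cite{LP,SF} have this form. Both suprema are nonincreasing in $K$.

Let $V=H^1(0,1)$, with the constraint $w(1)=0$ if the condition at $x=1$ is of Dirichlet type. On $V$ define
$$Q(v,w)=\int_0^1(v'w'-qvw)\,\mathrm dx+\beta_0v(0)w(0)+\beta_1v(1)w(1)$$
and $Q(w)=Q(w,w)$. Let $Bw=\langle b,w\rangle$ in (B), $Bw=w(1)$ in (R), and $B=0$ in (D). In (B) and (R), \eqref{eq:normal} means that
\begin{equation}\label{eq:weak}
\tfrac{\mathrm d}{\mathrm dt}\langle z,w\rangle=-Q(z,w)-\langle\alpha z,w\rangle+u\,Bw,\qquad w\in V.
\end{equation}
We introduce
\begin{align*}
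\mu_s&=\min\{Q(w):w\in V,\ \Vert w\Vert=1,\ w(0)=0\},\\
\mu_a&=\min\{Q(w):w\in V,\ \Vert w\Vert=1,\ Bw=0\},
\end{align*}
and $\mu=\min(\mu_s,\mu_a)$. In (D) we always have $\mu_a<\mu_s$. Adding a constant $\lambda$ to $q$ amounts to multiplying all signals by $e^{\lambda t}$, and lowers each of $\mu_s,\mu_a,\delta^*,\delta_{\rm lin}$ by $\lambda$. The designs and proofs of Sections~\ref{sec:static} and~\ref{sec:nonlinear} are written after the normalization $\mu=0$.

\begin{remark}\label{rem:dual}
In (B) and (R), consider the evolution operator from time $0$ to time $t$ of \eqref{eq:lti}--\eqref{eq:weak}. Since $Q$ is symmetric, its adjoint is obtained by exchanging the functionals $Bw$ and $w(0)$, transposing the controller, and replacing $\alpha(s)$ by $\alpha(t-s)$. The two closed loops therefore achieve the same rates. After the reflection $x\mapsto1-x$, the dual plant has a Robin control on the right and a Robin or Dirichlet condition on the left, and its $\mu_a$ is the original $\mu_s$. The dual of (R) is of type (R), with $\mu_s$ and $\mu_a$ exchanged.
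\end{remark}

\subsection{Control design and energy estimate}

Assume first that $0=\mu_s\le\mu_a$. Let $\phi\ge0$ be the unit minimizer for $\mu_s$, and let $\gamma=\phi'(0)>0$. An integration by parts gives
\begin{equation}\label{eq:phi}
Q(\phi,w)=-\gamma w(0),\qquad w\in V .
\end{equation}
We have $B\phi\neq0$. Otherwise $\phi$ would also be a minimizer for $\mu_a$, and~\eqref{eq:phi} would force $w(0)=0$ on all of $\ker B$, which is false. Define
\begin{equation}\label{eq:gain}
\kappa=2\gamma/B\phi,\qquad u=-\kappa y+\tilde u/B\phi,
\end{equation}
where the auxiliary input $\tilde u$ is used only in Section~\ref{sec:nonlinear}. Decompose $z=A\phi+v$ with $A=Bz/B\phi$, so that $Bv=0$ and $y=v(t,0)$. By~\eqref{eq:phi}, $Q(z)+\kappa y\,Bz=Q(v)$. Hence
\begin{equation}\label{eq:identity}
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\Vert z\Vert^2=-Q(v)-\langle\alpha z,z\rangle+\tilde uA,\qquad Q(v)\ge0 .
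\end{equation}

If $0=\mu_a<\mu_s$ in (B) or (R), we exchange the roles of the two functionals. A minimizer $\phi$ for $\mu_a$ satisfies $\phi(0)\ne0$ and $Q(\phi,w)=-\gamma Bw$ for some $\gamma\in\R$. The feedback $u=-\kappa y$ with $\kappa=2\gamma/\phi(0)$ then gives~\eqref{eq:identity} with $\tilde u=0$ and $v=z-y\phi/\phi(0)$. In (D) we take $\kappa=0$.

When $0=\mu_s<\mu_a$, the form $Q$ is coercive on $\ker B$. Thus
\begin{equation}\label{eq:energy}
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\Vert z\Vert^2\le-cD+\tilde uA,\qquad D=\Vert v\Vert_{H^1}^2+\langle\alpha z,z\rangle,
\end{equation}
and $y^2\le CD$. In this case, given $T\ge2$ and $\varepsilon_0>0$, we call a nonzero trajectory with $\tilde u=0$ \emph{slow on $[0,T]$} if $\Vert z(T)\Vert^2\ge(1-\varepsilon_0)\Vert z(0)\Vert^2$.

\begin{lemma}\label{lem:sign}
Let $0=\mu_s<\mu_a$ and let $\varepsilon_0$ be small enough, independently of $K$ and $T$. Let $z$ be slow on $[0,T]$ with $\Vert z(0)\Vert=1$. Then $\int_0^TD\le C\varepsilon_0$ and, after replacing $z$ by $-z$ if necessary,
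\begin{equation}\label{eq:sign}
\Vert z_-\Vert^2\le C\sqrt{\varepsilon_0},\qquad A\ge\tfrac34-3\Vert v\Vert\qquad\text{on }[1,T],
\end{equation}
with $C$ independent of $\varepsilon_0$ and $T$.
\end{lemma}

\begin{proof}
The bound on $D$, and $1-\varepsilon_0\le\Vert z\Vert^2\le1$, follow from~\eqref{eq:energy}. Call a time \emph{good} if $\Vert v\Vert_{H^1}^2\le\sqrt{\varepsilon_0}$. The other times have total measure at most $C\sqrt{\varepsilon_0}$. At a good time $|A|\ge\Vert z\Vert-\Vert v\Vert\ge3/4$. So either $A>0$ and $\Vert z_-\Vert^2\le\sqrt{\varepsilon_0}$, or $A<0$ and $\Vert z_-\Vert\ge1/2$. Testing~\eqref{eq:weak} with $-z_-$ gives
\begin{equation}\label{eq:neg}
\tfrac{\mathrm d}{\mathrm dt}\Vert z_-\Vert^2\le C\Vert z_-\Vert^2+Cu^2 ,
\end{equation}
and $\int_0^Tu^2\le C\varepsilon_0$. If $s$ is good and $A(s)>0$, then $\Vert z_-\Vert^2\le C\sqrt{\varepsilon_0}$ on $[s,s+1]\cap[0,T]$, so $A>0$ at every good time of that interval. Starting from a good time in $[0,1]$, induction gives the first bound in~\eqref{eq:sign}. The second follows from
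\begin{equation}\label{eq:A}
A=|A|-2A_-\ge\Vert z\Vert-2\Vert z_-\Vert-3\Vert v\Vert ,
\end{equation}
where we used $A_-\le\Vert z_-\Vert+\Vert v\Vert$.
\end{proof}

\subsection{Stability result}

\begin{theorem}\label{thm:static}
In each configuration, the feedback $u=-\kappa y$ yields $\Vert z(t)\Vert\le e^{-\mu t}\Vert z_0\Vert$ for all $K>0$ and $\alpha\in\mathcal S_K$. If $\mu_s<\mu_a$, or if $\mu_a<\mu_s$ in configuration (R), it achieves the rate $\mu+cK^{-1/2}$ for $K$ large.
\end{theorem}

\begin{proof}
The first claim is~\eqref{eq:identity}, or the open-loop energy estimate in (D). For the second, Remark~\ref{rem:dual} allows us to assume $0=\mu_s<\mu_a$. By iteration, it suffices to show that $\Vert z(0)\Vert=1$ implies $\Vert z(2)\Vert^2\le1-cK^{-1/2}$. We may assume that $z$ is slow on $[0,2]$ and satisfies~\eqref{eq:sign}, so that $\int_1^2A\ge1/2$. The function $\chi(x)=(1-\sqrt Kx)_+$ satisfies $B\chi=0$ for $K$ large. By~\eqref{eq:weak} and~\eqref{eq:phi},
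$$\tfrac{\mathrm d}{\mathrm dt}\langle z,\chi\rangle=\gamma A-Q(v,\chi)-\langle\alpha z,\chi\rangle .$$
Here $|\langle z,\chi\rangle|\le K^{-1/4}$, and the last two terms are bounded by $CK^{1/4}\sqrt D$. Integration over $[1,2]$ gives $\int_1^2D\ge cK^{-1/2}$, and~\eqref{eq:energy} concludes.
\end{proof}

\section{Nonlinear output feedback}\label{sec:nonlinear}

\subsection{Reading the sign of the state}

In this section $0=\mu_s<\mu_a$ and $u$ is given by~\eqref{eq:gain}. We first show that a slow trajectory reveals its sign within a time of order $K^{1/8}$.

\begin{lemma}\label{lem:read}
There exist $\varepsilon_0>0$ and $C_0\ge1$ such that the following holds for $K$ large and $T=C_0K^{1/8}$. If $z$ is slow on $[0,T]$, $\Vert z(0)\Vert=1$, and~\eqref{eq:sign} holds, then
$$\int_{T/2}^{T-1}y(t)\,\mathrm dt\ \ge\ Y_*:=e^{-4K^{3/8}} .$$
\end{lemma}

\begin{proof}
Fix $x_1\in(0,x_*/4)$ so small that $\phi'\ge\gamma/2$ on $[0,3x_1]$, and $Q(w)\ge\frac12\Vert w'\Vert^2$ whenever $w$ vanishes on $[3x_1,1]$. Choose good times $s_0\in[1,2]$ and $s_1\in[T-1,T]$, and set $\Sigma=[s_0,s_1]\times[0,3x_1]$. By (P1), $z$ is continuous and $|z|\le C$ on $\Sigma$. For $\varepsilon_0$ small, \eqref{eq:sign} gives $z\ge\gamma x_1/8$ on $[x_1,3x_1]$ at every good time in $[s_0,s_1]$.

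\emph{Step 1: no path in $\{z<0\}\cap\Sigma$ joins $\{x=x_1\}$ to $\{x=3x_1\}$.} Otherwise there is such a path with $x_1\le x\le3x_1$. It avoids the good times. Hence it crosses a rectangle $[s,s']\times[x_1,3x_1]\subset\Sigma$ from side to side, where $s,s'$ are good and $s'-s\le C\sqrt{\varepsilon_0}$. Let $U$ be the component of $\{z>0\}$ in this rectangle that contains the side $t=s'$. The path prevents $U$ from meeting the side $t=s$. Lemma~\ref{lem:barrier}(i), applied to $z1_U$, gives $\gamma x_1/8\le z(s',2x_1)\le Ce^{-c/\sqrt{\varepsilon_0}}$. This is false for $\varepsilon_0$ small.

\emph{Step 2: the negative part near the sensor dies out.} Let $E$ be the union of the components of $\{z<0\}\cap\Sigma$ that meet $\{x\le x_1\}$, and let $\zeta=-z1_E$. Then $\zeta=z_-$ for $x\le x_1$, and $\zeta$ vanishes at $x=3x_1$ by Step~1. Since $\zeta$ is a subsolution,
\begin{equation}\label{eq:zeta}
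\tfrac{\mathrm d}{\mathrm dt}\Vert\zeta\Vert^2\le-2Q(\zeta)\le-\Vert\zeta_x\Vert^2 .
\end{equation}
Let $\lambda(t)$ be the measure of $\{x:\zeta(t,x)>0\}$. On that set $A\phi'=-\zeta_x-v_x$, and $A\ge1/4$ if $\Vert v\Vert\le1/6$. Therefore
$$\lambda\le C\left(\Vert\zeta_x\Vert^2+\Vert v\Vert_{H^1}^2\right),$$
this bound being trivial if $\Vert v\Vert>1/6$. By~\eqref{eq:zeta} and Lemma~\ref{lem:sign}, $\int_{s_0}^{s_1}\lambda\le C$. Moreover $\Vert\zeta\Vert\le\sqrt\lambda\Vert\zeta\Vert_\infty\le\lambda\Vert\zeta_x\Vert$. Unless $\zeta(T/2)=0$, \eqref{eq:zeta} and Jensen's inequality give
$$\log\Vert\zeta(T/2)\Vert^2\le-\int_2^{T/2}\frac{\mathrm dt}{\lambda^2}\le-\frac{(T/2-2)^3}{\big(\int_2^{T/2}\lambda\big)^2}\le-cT^3 .$$
Let $I=[T/2,T-1]$. In both cases $\int_I\Vert\zeta_x\Vert^2\le e^{-cT^3}$ by~\eqref{eq:zeta}. We can thus fix $C_0$ such that, for $K$ large,
\begin{equation}\label{eq:tiny}
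\int_I\sup_{[0,x_1]}z_-(t,\cdot)\,\mathrm dt\le e^{-5K^{3/8}} .
\end{equation}

\emph{Step 3: the positive part reaches the sensor.} On $I$ let $d(t)=\min(1,\mathrm{dist}(t,\partial I))$ and $\omega=e^{K(d-1)}-e^{-K}$. Then $0\le\omega\le1$, $\omega$ vanishes on $\partial I$, and $|\omega'|\le K(\omega+e^{-K})$. The function $Z(x)=\int_I\omega(t)z(t,x)\,\mathrm dt$ satisfies $Z'(0)=\beta_0Z(0)$ and, on $[0,x_1]$,
$$Z''=\int_I\big(-\omega'+(\alpha-q)\omega\big)z\,\mathrm dt .$$
Using $|z|=z+2z_-$ and~\eqref{eq:tiny}, we get $|Z''|\le3K(|Z|+3e^{-5K^{3/8}})$. With $h=1/T$, Gr\"onwall's inequality yields
\begin{equation}\label{eq:Z}
|Z(h)|\le C\big(|Z(0)|+e^{-5K^{3/8}}\big)e^{2K^{3/8}} .
\end{equation}
On the other hand $z(t,h)-z(t,0)\ge A\phi(h)-\sqrt h\Vert v\Vert_{H^1}$. By~\eqref{eq:sign}, $A\ge\frac12-9\Vert v\Vert^2$, so that $\int_I\omega A\ge T/5$. Hence
$$Z(h)-Z(0)\ge\gamma/10-C\sqrt{\varepsilon_0}\ge\gamma/20$$
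for $\varepsilon_0$ small. With~\eqref{eq:Z}, this gives $|Z(0)|\ge e^{-3K^{3/8}}$. By~\eqref{eq:tiny}, $Z(0)$ must be positive, and $\int_Iy\ge Z(0)-e^{-5K^{3/8}}\ge Y_*$.
\end{proof}

\subsection{Control design}

Let $\varepsilon_0$, $T$, and $Y_*$ be as in Lemma~\ref{lem:read}. Let $\varepsilon\in(0,\varepsilon_0/2)$ be a small constant, $\theta=1-\varepsilon/2$, and $t_j=j(T+1)$. In each period the controller integrates the output, and then applies one pulse against the sign it has read. Starting from $R_0=0$, it is given by~\eqref{eq:gain} and
\begin{subequations}\label{eq:ctrl}
\begin{align}
Y_j&=\int_{t_j+T/2}^{t_j+T-1}y(t)\,\mathrm dt,\\
\tilde u(t)&=\begin{cases}0,&t_j\le t<t_j+T,\\-\varepsilon R_j\,\mathrm{sign}(Y_j),&t_j+T\le t<t_{j+1},\end{cases}\\
R_{j+1}&=\begin{cases}\theta R_j,&|Y_j|\le TR_j,\\|Y_j|/(\theta Y_*),&\text{otherwise (reset).}\end{cases}
\end{align}
\end{subequations}
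The closed loop is well posed by the method of steps. If $\mu_s\ne0$, the same law is applied to the signals multiplied by $e^{\mu_st}$.

\subsection{Stability result}

\begin{theorem}\label{thm:nonlinear}
Assume that $\mu_s<\mu_a$. There exist $\varepsilon,c>0$ such that, for $K$ large, the controller \eqref{eq:gain}, \eqref{eq:ctrl} achieves the rate $\mu_s+cK^{-1/8}$.
\end{theorem}

\begin{proof}
Let $N_j=\Vert z(t_j)\Vert$, and call period $j$ slow if $z$ is slow on $[t_j,t_j+T]$. By~\eqref{eq:energy}, $|Y_j|\le C\sqrt TN_j\le TN_j$. In a slow period $|Y_j|\ge Y_*N_j$ by Lemma~\ref{lem:read}.

\emph{Step 1: one period.} Since $|A|\le\Vert z\Vert+\Vert v\Vert$, \eqref{eq:energy} gives
\begin{equation}\label{eq:pulse}
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\Vert z\Vert^2\le-cD+|\tilde u|\Vert z\Vert+C\tilde u^2 .
\end{equation}
So $\Vert z\Vert$ increases by at most $C\varepsilon R_j$ over any part of the pulse. For $\varepsilon$ small, it follows that
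\begin{equation}\label{eq:case1}
N_{j+1}\le\theta\max(N_j,R_j)
\end{equation}
if the period is not slow or if $N_j\le R_j/2$. In the remaining case we claim that
\begin{equation}\label{eq:case2}
N_{j+1}\le N_j-\varepsilon R_j/2 .
\end{equation}
By homogeneity and symmetry, assume that $N_j=1$ and that~\eqref{eq:sign} holds on $[t_j+1,t_j+T]$. By Lemma~\ref{lem:read}, the pulse is $\tilde u=-\varepsilon R_j\in[-2\varepsilon,0]$. If $N_{j+1}^2\le1-\varepsilon_0$, then~\eqref{eq:case2} holds. Otherwise~\eqref{eq:pulse} shows that, during the pulse, $\Vert z\Vert\ge1-C\varepsilon_0$ and $\int D\le C\varepsilon_0$. By~\eqref{eq:neg} and~\eqref{eq:A}, the bounds~\eqref{eq:sign} then persist during the pulse, with a larger $C$, provided $\varepsilon_0$ was chosen small enough. Now~\eqref{eq:energy} gives
$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\Vert z\Vert^2\le-\tfrac34|\tilde u|+C\tilde u^2\le-\tfrac12|\tilde u| ,$$
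and~\eqref{eq:case2} follows.

\emph{Step 2: all periods.} If $N_j\le R_j$, there is no reset, and \eqref{eq:case1}--\eqref{eq:case2} give $N_{j+1}\le\theta R_j=R_{j+1}$. If $N_j>R_j$, they give $N_{j+1}\le N_j$, and even $N_{j+1}\le\theta N_j$ unless the period is slow.

Let $z_0\ne0$, let $j_*\le\infty$ be the first index with $N_j\le R_j$, and set $L=T/(\theta Y_*)$. We claim that $N_j\le L\theta^jN_0$ for $j<j_*$. If $i\le\infty$ is the first slow period, then $N_j\le\theta^jN_0$ for $j\le i$, $j<j_*$. For $i\le j<j_*-1$, we show by induction that period $j$ has no reset and that $N_{j+1}\le LR_{j+1}$.
\begin{itemize}
\item If period $j$ is slow, a reset would give $R_{j+1}\ge N_j\ge N_{j+1}$, contrary to $j+1<j_*$. Hence $Y_*N_j\le TR_j$, and $N_{j+1}\le N_j\le LR_{j+1}$.
\item If it is not slow, then $j>i$ and $N_j\le LR_j$. A reset would give $R_{j+1}>LR_j\ge N_{j+1}$, which is again excluded. Hence $N_{j+1}\le\theta N_j\le LR_{j+1}$.
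\end{itemize}
Thus $N_j\le L\theta^{j-i}R_i\le L\theta^jN_0$ for $i<j<j_*$, as claimed. Finally, $R_{j_*}\le LN_{j_*-1}$ if $j_*<\infty$. We conclude that $\max(N_j,R_j)\le L^2\theta^{j-1}N_0$ for all $j$. This is the rate $|\log\theta|/(T+1)\ge cK^{-1/8}$.
\end{proof}

\section{Limits of causal feedback}\label{sec:limits}

\subsection{Problem setting and record times}

Fix $z_0\in\mathcal C^1([0,1])$, not identically zero on $(0,x_*)$. Both converse theorems are proved by contradiction. We are given a controller and a number $\delta$, in a fixed bounded interval, such that $e^{\delta t}\Vert z(t)\Vert$ is bounded for each $\alpha\in\mathcal S_K$. The bound may depend on $\alpha$. We replace $z$ by $e^{\delta t}z$ and $q$ by $q+\delta$, while $\mu_s,\mu_a$ keep their original values. Every trajectory from $z_0$ is then bounded in $L^2$. All constants are uniform in $\delta$, and $K$ is large.

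Define
$$\ell=10^4K^{-1/2}\log K,\quad\eta=2000\,\ell\log K\le1,\quad\xi=x_*-\ell,$$
as well as
$$W(x)=e^{\eta/(x_*-x)},\qquad|w|_W=\sup_{0\le x<x_*}\frac{|w(x)|}{W(x)} .$$
Note that $W\le K^{2000}$ on $[0,\xi]$ and $e^{-\ell\sqrt K/2}=K^{-5000}$. With $J=[0,x_*/2]$, we use the two functionals
$$\mathcal N_1(w)=|w|_W,\qquad\mathcal N_2(w)=\max\Big\{K^{-6}|w|_W,\ \min_J|w|\Big\}.$$
Given a trajectory and a time $t_0$, a \emph{continuation} is any closed-loop trajectory from $z_0$ whose coefficient $\alpha$ is unchanged on $[0,t_0]$. By uniqueness, all continuations agree on $[0,t_0]$.

\begin{lemma}\label{lem:record}
Let $\mathcal N\in\{\mathcal N_1,\mathcal N_2\}$. There exist a trajectory and a time $t_0$ such that every continuation satisfies $\mathcal N(z(t))\le2\mathcal N(z(t_0))$ for all $t\ge0$.
\end{lemma}

\begin{proof}
By (P1) and (P2), $t\mapsto\mathcal N(z(t))$ is continuous and bounded along each trajectory. Start from $t_0=0$, where $\mathcal N>0$. If some continuation violates the bound, select it and move $t_0$ to the first time at which $\mathcal N$ has doubled. The value at the current $t_0$ is always the maximum over $[0,t_0]$. If this procedure never stops, the successive coefficients define one $\alpha\in\mathcal S_K$ along whose trajectory $\mathcal N$ is unbounded, a contradiction.
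\end{proof}

We may multiply all trajectories by a nonzero number and conjugate the controller accordingly. We thus normalize $\mathcal N(z(t_0))=1$, and remain free to change the sign. The next lemma shows that a record cannot occur next to the actuator, however large the input is.

\begin{lemma}\label{lem:loc}
Let $H=|z(t_0)|_W$, and assume that $|z(t)|_W\le2H$ for all continuations and all $t\ge0$. Up to a change of sign, there is a box $\Pi=[t_0,t_0+\rho^2]\times[x_0,x_0+\rho]$, with $x_0+\rho\le x_*-3\ell$ and $cK^{-3/2}\le\rho\le1$, on which every continuation satisfies $z\ge H/2$.
\end{lemma}

\begin{proof}
By (P1), the supremum $H$ is attained at some $x_0<x_*$. Let $r=x_*-x_0$ and $n=\eta/r$, so that $z(t_0,x_0)=He^n$ up to sign. With $\rho_0=r^2/(4\sqrt K)$, we have $W\le e^{n+1}$ for $|x-x_0|\le\rho_0$. Also $\Vert z_0'\Vert_\infty\le C|z_0|_W\le CH$. By (P2), every continuation satisfies $He^n/2\le z\le CHe^n$ on $\Pi$, with $\rho=c\rho_0$. It remains to prove that $r>4\ell$.

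Assume that $r\le4\ell$, so that $n\ge500\log K$. Let $z^1,z^2$ be the continuations with coefficients $1_\Pi$ and $0$ after $t_0$. Their inputs may differ, but on $(0,x_*)$ the difference $w=z^2-z^1$ solves
$$w_t=w_{xx}+qw+1_\Pi z^1,\qquad w(t_0)=0 .$$
Let $\bar w$ be the bounded solution of the same problem on $\R$, with $q$ extended by zero. Set $\bar x=x_0-r/40$ and $\tau=r^2/(40n)$. For $|x-x_0|\le r/2$ and $t\le t_0+\tau$, we have $|w|+|\bar w|\le CHe^{2n}$. Since $(19r/40)^2/(4\tau)>2n$, Lemma~\ref{lem:barrier}(i) gives
$$\bar w(t_0+\tau,\bar x)\le|w(t_0+\tau,\bar x)|+CH\le CHe^{40n/41} .$$
On the other hand, $\rho/r$ and $\rho^2/\tau$ are small and $(r/40)^2/(4\tau)=n/160$. The Gaussian kernel from any point of $\Pi$ to $(t_0+\tau,\bar x)$ is therefore at least $ce^{-n/80}$, and
$$\bar w(t_0+\tau,\bar x)\ge cH\rho^3e^{79n/80} .$$
As $79/80-40/41>1/100$ and $\eta\ge K^{-1/2}$, we obtain
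$$e^{n/100}\le C\rho^{-3}\le CK^{3/2}(n/\eta)^6\le CK^{9/2}n^6 .$$
This is impossible for $n\ge500\log K$ and $K$ large.
\end{proof}

\subsection{Limitation due to the actuator}

\begin{theorem}\label{thm:act}
Consider (R) or (D), with $z_0$ as above. There exists $C$ such that, for $K$ large and every controller, some $\alpha\in\mathcal S_K$ makes $e^{\delta t}\Vert z(t)\Vert$ unbounded, where $\delta=\mu_a+CK^{-1/2}\log K$. This remains true if the controller has causal access to the full state, and also if the left boundary condition is $z(t,0)=0$, with $z_0(0)=0$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:record} and~\ref{lem:loc} use neither the form of the measurement nor the type of the left boundary condition. Apply them with $\mathcal N_1$ and $H=1$. Let $(\sigma,\varphi)$ be the eigenpair of (P3) on $(0,1-2\ell)$, with the left condition of the plant and a Dirichlet condition on the right. Then $\sigma\ge\delta-\mu_a-C\ell\ge\ell$ if the constant in $\delta$ is large enough.

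Let $\nu=\sqrt K/2$. The ratio $-\varphi'/\varphi$ is at most $C/\ell<\nu$ at $1-3\ell$ and tends to $+\infty$ at $1-2\ell$. So it equals $\nu\coth(\nu(\xi-a))$ at some point $a$ in between. Define $\psi=\varphi$ on $[0,a]$ and
$$\psi(x)=\varphi(a)\frac{\sinh(\nu(\xi-x))}{\sinh(\nu(\xi-a))},\qquad a\le x\le\xi .$$
Then $\psi\in\mathcal C^1$, $\psi(\xi)=0$, $|\psi'(\xi)|\le CK^{-4999}$, and $\psi''+(q-\alpha_*)\psi=\sigma\psi$ with $\alpha_*=(\nu^2+q-\sigma)1_{(a,\xi)}\in\mathcal S_K$.

Let $z^1,z^2$ be the continuations with coefficients $\alpha_*+1_\Pi$ and $\alpha_*$. With $w=z^2-z^1$, the function $F(t)=\int_0^\xi\psi w\,\mathrm dx$ is bounded, vanishes at $t_0$, and satisfies
$$\dot F=\sigma F+\int_0^\xi\psi1_\Pi z^1\,\mathrm dx-\psi'(\xi)w(t,\xi).$$
The last term is at most $CK^{-2999}$ in absolute value. Since $\psi\ge c\ell x$ on $\Pi$, the time integral of the middle term is at least $c\ell\rho^4\ge cK^{-7}$. For $t\ge t_0+1$ we obtain
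$$e^{-\sigma(t-t_0)}F(t)\ge cK^{-7}-CK^{-2999}/\ell>0 .$$
Hence $F$ is unbounded, a contradiction.
\end{proof}

\subsection{Limitation due to the sensor}

\begin{theorem}\label{thm:sens}
Consider (B) or (R), with $z_0$ as above. There exists $C$ such that, for $K$ large and every controller $y\mapsto u$, some $\alpha\in\mathcal S_K$ makes $e^{\delta t}\Vert z(t)\Vert$ unbounded, where $\delta=\mu_s+CK^{-1/8}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:record} with $\mathcal N_2$. Every continuation satisfies, at all times,
\begin{equation}\label{eq:apriori}
|z|\le m:=2K^{2006}\ \text{ on }[0,\xi],\qquad\min_J|z(t,\cdot)|\le2 .
\end{equation}
Let $\alpha_a=K1_{(\xi-\ell,\xi)}$. To a continuation, or a difference of two, and a starting time, we associate its \emph{truncation}. This is the solution on $(0,\xi)$ with the same coefficient, source term, and starting value, but with value $0$ at $x=\xi$. By Lemma~\ref{lem:barrier}(ii), as long as the coefficient equals $K$ on $(\xi-\ell,\xi)$, and for up to two units of time, the truncation error on $J$ is at most $CmK^{-5000}\le1$. The kernel of the truncated problem with coefficient $\alpha_a$ is nonnegative and dominates the kernel~\eqref{eq:kernel} of $(0,\xi-\ell)$.

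\emph{Step 1: if a continuation has coefficient $\alpha_a$ on $[t_1,t_1+1]$, with $t_1\ge t_0$, then}
\begin{equation}\label{eq:L1}
\int_J|z(t_1+1,x)|\,\mathrm dx\le C .
\end{equation}
Let $\bar z$ solve, on $(0,\xi)$ and with the boundary conditions of a truncation,
$$\bar z_t=\bar z_{xx}+(q-\alpha_a)\bar z+(K-\alpha_a)\bar z_-,\qquad\bar z(t_1)=z(t_1).$$
This is~\eqref{eq:hom} with the coefficient $\bar\alpha=\alpha_a+(K-\alpha_a)1_{\{\bar z<0\}}$, which we extend by zero for $x>\xi$. So $\bar z$ is the truncation of the continuation that switches to $\bar\alpha$ at time $t_1$, and~\eqref{eq:apriori} gives $\min_J\bar z(t_1+2)\le3$.

The function $\bar z$ is a supersolution of~\eqref{eq:hom} both for $\alpha=\alpha_a$ and for $\alpha\equiv K$. At time $t_1+1$, the first property gives $z\le\bar z+1$ on $J$, and the second gives $\bar z\ge-Cme^{-K}\ge-1$ on $(0,\xi)$. Using the first property again, together with~\eqref{eq:kernel},
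$$3\ge\min_J\bar z(t_1+2)\ge c\int_J\bar z_+(t_1+1)\,\mathrm dx-C .$$
This bounds $\int_Jz_+(t_1+1)$. The bound on $z_-$ is symmetric.

\emph{Step 2: the record state has a sign on $J$.} Suppose that $|z(t_0)|_W=K^6$. Then Lemma~\ref{lem:loc} applies with $H=K^6$. Let $z^1,z^2$ be the continuations with coefficients $\alpha_a+1_\Pi$ and $\alpha_a$. Their difference has coefficient $\alpha_a$ and source $1_\Pi z^1$. By truncation and~\eqref{eq:kernel}, at time $t_0+\rho^2+1$,
$$z^2-z^1\ge cH\rho^3\ell-1\ge cK-1\qquad\text{on }J .$$
This contradicts~\eqref{eq:L1} with $t_1=t_0+\rho^2$. Hence $\min_J|z(t_0)|=1$, and we may assume that $z(t_0)\ge1$ on $J$.

\emph{Step 3: two continuations with the same output.} Let $h=K^{-1/8}$, $T=K^{1/8}/12$, $S=[x_*/8,x_*/4]$, and
$$\alpha_s=1_{(0,h)}+K1_{(h,2h)},\qquad\Pi'=[t_0,t_0+1/K]\times S .$$
Let now $z^1$ be the continuation with coefficient $\alpha_s+K1_{\Pi'}$. Lemma~\ref{lem:barrier}(i), applied on $J$ to the subsolution $e^{-2K(t-t_0)}-z^1$, gives $z^1\ge e^{-2}-Cme^{-cK}\ge1/10$ on $\Pi'$. Let $w$ vanish for $t\le t_0$ and solve, on $(0,1)$ with the homogeneous boundary conditions of the plant,
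$$w_t=w_{xx}+(q-\alpha_s)w+K1_{\Pi'}z^1 .$$
Then $0\le w\le Cme^{C(t-t_0)}$. For $t_0\le t\le t_0+T$, Lemma~\ref{lem:barrier}(ii) on $(0,2h)$ and (P2) give
\begin{equation}\label{eq:leak}
|w|+|w_x|\le e^{-K^{3/8}/3}\qquad\text{on }[h/4,h/2].
\end{equation}

We next bound $z^1$ from below near the sensor. By Lemma~\ref{lem:barrier}(ii), replacing the value of $z^1$ at $x=2h$ by zero after $t_0$ changes it by at most $e^{-K^{3/8}/3}$ on $[0,h]$. The modified solution is nonnegative. On $[0,h]$ it therefore dominates the subsolution $e^{-3(t-t_0)/h^2}\sin(k(h-x))$, where $k$ is the least positive number for which the left boundary condition holds. Here we use that $kh\to\pi/2$ as $K\to\infty$. Consequently, for $t_0\le t\le t_0+T$,
\begin{equation}\label{eq:mask}
z^1\ge\tfrac14e^{-K^{3/8}/4}\qquad\text{on }[0,h/2].
\end{equation}

Choose a smooth function $0\le\chi\le1$, equal to $0$ on $[0,h/4]$ and to $1$ on $[h/2,1]$, with $|\chi'|+|\chi''|\le Ch^{-2}$. Let $g=2\chi'w_x+\chi''w$ and $z^2=z^1+\chi w$. With $u$ the input of $z^1$,
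$$z^2_t=z^2_{xx}+(q-\alpha_s)z^2-g+bu ,$$
and $z^2$ satisfies the same boundary conditions as $z^1$. The function $g$ is supported in $[h/4,h/2]$. There $\alpha_s=1$ and, by \eqref{eq:leak}--\eqref{eq:mask}, $|g|\le z^1\le z^2$. So up to time $t_0+T$, $z^2$ solves~\eqref{eq:normal} with a coefficient that equals $1+g/z^2\in[0,2]$ on $[h/4,h/2]$ and $\alpha_s$ elsewhere. It has the same input and the same output as $z^1$. By uniqueness, it is a continuation on $[0,t_0+T]$.

\emph{Step 4: the two continuations separate.} Let $\sigma$ be the eigenvalue of (P3) on $(2h,1)$, with a Dirichlet condition on the left and the homogeneous condition of the plant on the right. Then $\sigma\ge\delta-\mu_s-Ch$. Since $w\ge0$ and $\alpha_s=0$ on $(2h,1)$, \eqref{eq:kernel} gives $w(t_0+T)\ge ce^{\sigma T}$ on $S$. From $t_1=t_0+T$ on, continue both trajectories with the coefficient $\alpha_a$. Their difference at $t_1$ is $\chi w\ge0$. By truncation and~\eqref{eq:kernel}, $z^2-z^1\ge ce^{\sigma T}-1$ on $J$ at time $t_1+1$. Now~\eqref{eq:L1} gives $\sigma T\le C$, that is, $\delta\le\mu_s+CK^{-1/8}$. This constant is uniform in $\delta\in[\mu_s,\mu_s+1]$, so a larger constant in the statement yields a contradiction.
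\end{proof}

\subsection{Optimal rates and largest sector}

\begin{theorem}\label{thm:main}
(a) In (R), in (D), and in (B) with $\mu_s\le\mu_a$, both $\delta^*(K)$ and $\delta_{\rm lin}(K)$ converge to $\mu$ as $K\to\infty$.

(b) If $\mu_s<\mu_a$, then~\eqref{eq:main} holds for $K$ large.

(c) In (R) with $\mu_a<\mu_s$, both $\delta^*$ and $\delta_{\rm lin}$ satisfy~\eqref{eq:main2} for $K$ large.

(d) Let $\mu_s<\mu_a$, and shift $q$ by a constant so that $\mu_s=-\epsilon$. Let $k^*(\epsilon)$ and $k_{\rm lin}(\epsilon)$ be the suprema of the $k_f$ for which $\delta^*(2k_f)>0$ and $\delta_{\rm lin}(2k_f)>0$, respectively. Both are infinite if $\epsilon\le0$. For small $\epsilon>0$,
\begin{align*}
c\,\epsilon^{-8}&\le k^*(\epsilon)\le C\epsilon^{-8},\\
c\,\epsilon^{-2}&\le k_{\rm lin}(\epsilon)\le C\epsilon^{-2}\log^2(1/\epsilon).
\end{align*}
\end{theorem}

\begin{proof}
The lower bounds in (a)--(c) are Theorems~\ref{thm:static} and~\ref{thm:nonlinear}. The upper bounds on $\delta^*$ are Theorems~\ref{thm:act} and~\ref{thm:sens}. If~\eqref{eq:lti} achieves a rate $\delta$ in (B) or (R), so does the dual closed loop of Remark~\ref{rem:dual}. Theorem~\ref{thm:act} applies to the dual plant and gives $\delta\le\mu_s+CK^{-1/2}\log K$. This completes (b). Part (d) follows from (b), because $\delta^*-\mu$ and $\delta_{\rm lin}-\mu$ are nonincreasing in $K$ and invariant under constant shifts of $q$.
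\end{proof}

\section{Numerical illustration}\label{sec:num}

Consider the distributed example of~\cite{LP}: $\tilde q_0=-2$, $\tilde q_f=3$, $\beta_0=\cot(\pi/5)$, $z(t,1)=0$, and $b(x)=\cos(x)1_{[1/10,3/10]}$. Then $q=5+k_f$, $\phi=\sqrt2\sin(\pi x)$, and $\mu_s=\pi^2-q$. A function of $V$ orthogonal to $b$ vanishes somewhere in $[1/10,3/10]$, so $\mu_a\ge(10\pi/9)^2-q>\mu_s$. The gain~\eqref{eq:gain} is
$$\kappa=2\pi\Big/\int_{1/10}^{3/10}\cos(x)\sin(\pi x)\,\mathrm dx\approx55.7 .$$
Table~\ref{tab} compares the sector guaranteed by Theorem~\ref{thm:static} with the values reported in~\cite{LP}.

\begin{table}[h]
\centering
\begin{tabular}{c||c|c|c|c}
Controller & \cite{LP} & \cite{LP} & \cite{LP} & $u=-\kappa y$\\
\hline\hline
Order & $2$ & $4$ & $6$ & $0$\\
\hline
$k_f$ & $1.99$ & $2.45$ & $2.59$ & $\pi^2-5\approx4.87$
\end{tabular}
\caption{Guaranteed half-width of the sector centered at $\tilde q_f=3$.}
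\label{tab}
\end{table}

The same gain stabilizes every sector whose upper slope $\tilde q_f+k_f$ is at most $\pi^2-2$, whatever its lower slope. By Theorem~\ref{thm:main}, no choice of controllers extends this property to a larger upper slope. At the slope $\pi^2-2+\epsilon$, the admissible widths are those of Theorem~\ref{thm:main}(d).

The boundary example of~\cite{LP} is of type (D), where $\mu$ is the open-loop rate. We do not enlarge its certified sector. Theorem~\ref{thm:act} shows that, its upper edge being unstable, the lower edge cannot be made arbitrarily negative, even with state feedback.

\section{Conclusion}\label{sec:concl}

For boundary control, and for distributed control away from the sensor with $\mu_s\le\mu_a$, the best decay rate over arbitrarily wide sectors is $\min(\mu_s,\mu_a)$, and a proportional feedback attains it. When $\mu_s<\mu_a$, this limit is approached at the exact order $K^{-1/8}$ by nonlinear controllers, and only at the order $K^{-1/2}$, up to a logarithm, by finite-dimensional LTI controllers.

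The exponents are asymptotic, and the values of $K$ required by the proofs are very large. The controller~\eqref{eq:ctrl} reads signals of relative size $e^{-4K^{3/8}}$, so it relies on an exact measurement, and our bound on its overshoot is exponential in $K^{3/8}$. The converse theorems use time-dependent members of the sector and do not address autonomous nonlinearities. The logarithmic gap in~\eqref{eq:main2}, the exact order when $\mu_s=\mu_a$, and the limit rate in configuration (B) with $\mu_a<\mu_s$ are left open.

\end{document}
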